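\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\ve}{\boldsymbol{\epsilon}}

\title{A Short Proof of Convergence for Random Weight Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random weight perturbation (RWP) trains a network with gradients taken at randomly displaced weights. Li et al.\ (2024) gave non-convex convergence bounds for RWP and for its mixed variant, m-RWP. We prove both bounds with one short, self-contained computation, which rests on two choices: i) we condition on the perturbation, so that it never counts as gradient noise, and ii) we end the telescoping sum with an exact gradient step. The proof reaches the stated constants for every number of iterations without case analysis. It also shows that one term of the original bound can be deleted and that only the second moment of the perturbation matters.
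\end{abstract}

\section{Introduction}

Perturbing the weights before each gradient evaluation is a common way to steer training towards flat minima. The perturbation may be adversarial \citep{foret} or random \citep{bisla}. In the random case, \citet{li2024} quantified its cost to optimization, and showed that mixing in an unperturbed gradient lowers this cost. Their main theoretical result is the convergence bound for m-RWP (their Theorem~4), which contains the bound for RWP (their Theorem~2) as a special case.

The original proof re-centers the squared stochastic gradient, splits it with Young's inequality, decomposes the remaining cross term, and applies Young's inequality again. Its last step replaces $\sum_{t=1}^T 1/t$ by the smaller number $\log T$, so it establishes slightly less than the theorem states. The shortest alternative we know goes through the theory of biased stochastic gradient descent (SGD) \citep{ajalloeian}. That route charges the perturbation twice, as bias and as noise, and needs further work to reach the stated constants.

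In this paper, we avoid both detours. Our contributions are the following:
\begin{itemize}
\item We prove both convergence theorems at once, for every $T\ge1$ and with $\log T$ as stated. The whole proof is Appendix~\ref{app:main}, and it invokes no result from the optimization literature.
\item The same proof removes the term of order $\beta^3\sigma^2d\log T/\sqrt T$ and allows perturbations that are non-Gaussian or depend on the past.
\end{itemize}

\section{Related Work}

\textbf{Random Weight Perturbation.}
\citet{bisla} relate RWP to smoothing of the loss. SGD with smoothing is analyzed by \citet{vardhan}, \citet{starnes} and \citet{zhang}. The algorithm m-RWP and the bounds considered here are due to \citet{li2024}. We know of no other published proof of these bounds.

\medskip\noindent
\textbf{Descent with Inexact Gradients.}
Summing a one-step descent inequality is the standard method for non-convex SGD \citep{ghadimi}. Handling a gradient error by completing the square is also known, and we claim no novelty for it. The closest earlier result is Lemma~2 of \citet{ajalloeian}: our Eqn.~(\ref{eq:step}) is its additive-error case with the bias allowed to be random. The same algebra is used by \citet{page} and, for a noiseless gradient at a perturbed point, by \citet[Lemma~1]{adly}.

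\medskip\noindent
\textbf{The Final Step.}
That an exact gradient step cannot go below the minimum of the loss is a textbook way to bound a gradient \citep{nesterov}. \citet{abbaszadeh} apply it at the last iterate to obtain exact rates for deterministic gradient descent. We borrow this device to drop the last noise term.

\section{Preliminary}
\label{sec:prelim}

Let $L=\frac1n\sum_{i=1}^nL_i$ be an empirical loss on $\mathbb R^d$ with $L^*=\inf L>-\infty$, and let $L_{\mathcal B}$ be the loss on a random batch $\mathcal B$. Given $\lambda\in[0,1]$ and perturbations $\ve_t$, m-RWP iterates, for $t\ge1$,
\begin{equation}
\vw_{t+1}=\vw_t-\gamma_t\vg_t,\qquad
\vg_t=\lambda\nabla L_{\mathcal B_1}(\vw_t+\ve_t)+(1-\lambda)\nabla L_{\mathcal B_2}(\vw_t).
\label{eq:update}
\end{equation}
RWP is the case $\lambda=1$. The stepsizes $\gamma_t=\gamma_0/\sqrt t$ begin at $t=1$, so the initial point is $\vw_1=\vw_0$. Batch gradients are unbiased, and the two batches of step $t$ are drawn independently of each other and of $(\vw_t,\ve_t)$. These conventions are implicit in the original proofs, and we return to them in Section~\ref{sec:conventions}.

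\medskip\noindent
\textbf{Assumptions.} We use the two assumptions of the original theorems.

\begin{assumption}[Bounded variance]
\label{as:var}
For every $\vw$, $\ \E\|\nabla L_{\mathcal B}(\vw)-\nabla L(\vw)\|^2\le M$.
\end{assumption}

\begin{assumption}[$\beta$-smoothness]
\label{as:smooth}
The map $\nabla L$ is $\beta$-Lipschitz.
\end{assumption}

Assumption~\ref{as:smooth} gives the usual quadratic upper bound:
\begin{equation}
L(\vw+\vu)-L(\vw)=\int_0^1\nabla L(\vw+s\vu)^\top\vu\,ds
\le\nabla L(\vw)^\top\vu+\frac\beta2\|\vu\|^2.
\label{eq:quad}
\end{equation}
We abbreviate the initial gap, the batch noise and the perturbation error by
\[
\Delta=\E[L(\vw_0)]-L^*,\qquad
V=\big(\lambda^2+(1-\lambda)^2\big)M=(2\lambda^2-2\lambda+1)M,\qquad
D=\beta^2\lambda^2\sigma^2d .
\]
In this notation, Theorem~4 of \citet{li2024} states that for $\ve_t\sim\mathcal N(0,\sigma^2I)$ and $\gamma_0<1/\beta$,
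\begin{equation}
\frac1T\sum_{t=1}^T\E\|\nabla L(\vw_t)\|^2
\le\frac{2\Delta}{\gamma_0\sqrt T}+(2\beta V+\beta D)\,\gamma_0\frac{\log T}{\sqrt T}+2D .
\label{eq:target}
\end{equation}

\section{Conditioning on the Perturbation vs.\ Averaging over It}

This section explains what our proof saves, and Table~\ref{tab:compare} summarizes the comparison. The proof does not depend on it. Write $H_T=\sum_{t=1}^T1/t$.

\begin{table}[h]
\centering
\small
\begin{tabular}{llcl}
\toprule
Route & Additional estimates & Term $\beta D$ & Reaches Eqn.~(\ref{eq:target})\\
\midrule
\citet{li2024} & Two Young splittings & Yes & With $H_T$ for $\log T$\\
Via \citet{ajalloeian} & Jensen, total variance, absorption & Yes & For $T\ge3$\\
This paper & Exact last step & No & For all $T\ge1$\\
\bottomrule
\end{tabular}
\caption{What each route needs beyond the steps common to all three: the two assumptions, Eqn.~(\ref{eq:quad}), expanding a square, telescoping, and summing the stepsizes.}
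\label{tab:compare}
\end{table}

\paragraph{Averaging.}
In the framework of \citet{ajalloeian}, the bias is a deterministic function of the weights. For m-RWP it must therefore be $\lambda\,\E_{\ve}[\nabla L(\vw+\ve)-\nabla L(\vw)]$, whose squared norm is at most $D$ by Jensen's inequality. The fluctuation due to $\ve$ joins the noise, whose variance is at most $V+D$ by the law of total variance. Summing their lemma bounds the left side of Eqn.~(\ref{eq:target}) by
\[
\frac{2\Delta}{\gamma_0\sqrt T}+\beta(V+D)\gamma_0\frac{H_T}{\sqrt T}+\Big(2-\frac1{\sqrt T}\Big)D .
\]
One then absorbs the excess $\beta\gamma_0D(H_T-\log T)/\sqrt T$ into the last term and uses $H_T\le2\log T$ for the term in $V$. The latter inequality fails for $T=1,2$, which need another argument.

\paragraph{Conditioning.}
Completing the square is a pointwise identity, so the bias need not be deterministic. Once $\ve_t$ is held fixed, the only noise comes from the batches, and the perturbation enters a single time, through the Lipschitz bound. The averaged gradient, the second variance estimate and the absorption all disappear. Moreover, $\vw_{T+1}$ does not occur in Eqn.~(\ref{eq:target}), so the analysis is free to make step $T$ noiseless. This turns $H_T$ into $H_{T-1}$, which is at most $2\log T$ for every $T\ge1$.

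\section{Simplifying the Convergence Analysis}

\subsection{Convergence of RWP and m-RWP}

We state the bound for RWP first, and then the general bound that contains it.

\begin{theorem}[Convergence of RWP]
\label{thm:rwp}
Under Assumptions~\ref{as:var} and~\ref{as:smooth}, run Eqn.~(\ref{eq:update}) with $\lambda=1$, perturbations satisfying $\E\|\ve_t\|^2\le\sigma^2d$, and $\gamma_t=\gamma_0/\sqrt t$, where $0<\gamma_0\le1/\beta$. For every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla L(\vw_t)\|^2
\le\frac{2\Delta}{\gamma_0\sqrt T}+2\beta M\gamma_0\frac{\log T}{\sqrt T}+2\beta^2\sigma^2d .
\]
\end{theorem}

\begin{theorem}[Convergence of m-RWP]
\label{thm:mrwp}
In the same setting with any $\lambda\in[0,1]$, for every $T\ge1$,
\begin{equation}
\frac1T\sum_{t=1}^T\E\|\nabla L(\vw_t)\|^2
\le\frac{2\Delta}{\gamma_0\sqrt T}+2\beta M(2\lambda^2-2\lambda+1)\gamma_0\frac{\log T}{\sqrt T}+2\beta^2\lambda^2\sigma^2d .
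\label{eq:main}
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Three remarks follow.
(1) A Gaussian perturbation $\ve_t\sim\mathcal N(0,\sigma^2I)$ has $\E\|\ve_t\|^2=\sigma^2d$. Adding the nonnegative term $\beta D\gamma_0\log T/\sqrt T$ to the right side of Eqn.~(\ref{eq:main}) gives Eqn.~(\ref{eq:target}), so Theorems~2 and~4 of \citet{li2024} follow in full.
(2) The perturbations may depend on the past. This covers the element-wise adaptive scheme (ARWP) of \citet{li2024}, which is centered with conditional covariance at most $\sigma^2I$.
(3) The proof passes through a weighted bound, Eqn.~(\ref{eq:weighted}), that holds for all deterministic stepsizes in $(0,1/\beta]$. It is attained with equality on a quadratic loss when $\gamma_t\equiv1/\beta$ (Appendix~\ref{app:conv}).

\subsection{The Role of the Conventions}
\label{sec:conventions}

The original statement does not spell out how the two batches are related or how $\vw_1$ arises from $\vw_0$. The next proposition justifies our reading of the first point and settles the other natural reading of the second. It is not needed for the theorems.

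\begin{proposition}
\label{prop:conv}
1) If $\mathcal B_1=\mathcal B_2$ is allowed, Eqn.~(\ref{eq:target}) can fail. 2) If $\vw_1$ is obtained from $\vw_0$ by an additional m-RWP step of size $\gamma_0$, then Eqn.~(\ref{eq:main}) still holds for all $T\ge3$, while even Eqn.~(\ref{eq:target}) can fail for $T=1$ and $T=2$.
\end{proposition}

The proof is in Appendix~\ref{app:conv}.

\section{Conclusion}

The convergence bounds for RWP and m-RWP follow from one completed square and one telescoping sum. Conditioning on the perturbation removes its contribution to the variance term, and an exact final step gives the stated logarithm for every $T$. The tools are classical, and arranged in this way they give a shorter proof of a slightly stronger result.

\appendix

\section{Proof of Theorems~\ref{thm:rwp} and~\ref{thm:mrwp}}
\label{app:main}

\begin{proof}
Put $\va_t=\nabla L(\vw_t)$ and $\vh_t=\lambda\nabla L(\vw_t+\ve_t)+(1-\lambda)\va_t$, so that $\|\vh_t-\va_t\|\le\lambda\beta\|\ve_t\|$. Given $(\vw_t,\ve_t)$, the vector $\vg_t$ equals $\vh_t$ plus two independent centered batch errors with weights $\lambda$ and $1-\lambda$. Its conditional mean is therefore $\vh_t$, and its conditional second moment is at most $\|\vh_t\|^2+V$. By Eqn.~(\ref{eq:quad}) and $\beta\gamma_t\le1$,\footnote{All expectations are finite when $\Delta<\infty$, the only case that needs proof. Indeed, Eqn.~(\ref{eq:last}) holds pointwise at every index. So if $L(\vw_t)$ is integrable, then $\va_t$, $\vh_t$ and $\vg_t$ are square integrable, and $L(\vw_{t+1})$ is integrable by Eqn.~(\ref{eq:quad}).}
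\begin{align}
2\,\E[L(\vw_{t+1})-L(\vw_t)]
&\le\gamma_t\,\E\big[-2\va_t^\top\vh_t+\|\vh_t\|^2\big]+\beta\gamma_t^2V\nonumber\\
&=\gamma_t\,\E\big[\|\vh_t-\va_t\|^2-\|\va_t\|^2\big]+\beta\gamma_t^2V\nonumber\\
&\le-\gamma_t\,\E\|\va_t\|^2+\gamma_tD+\beta\gamma_t^2V.
\label{eq:step}
\end{align}
At time $T$, apply Eqn.~(\ref{eq:quad}) to an exact gradient step instead:
\begin{equation}
2\,[L^*-L(\vw_T)]\le2\,[L(\vw_T-\gamma_T\va_T)-L(\vw_T)]\le-\gamma_T\|\va_T\|^2.
\label{eq:last}
\end{equation}
Adding Eqn.~(\ref{eq:step}) for $t<T$ to the expectation of Eqn.~(\ref{eq:last}) yields
\begin{equation}
\sum_{t=1}^T\gamma_t\,\E\|\va_t\|^2\le2\Delta+\beta V\sum_{t=1}^{T-1}\gamma_t^2+D\sum_{t=1}^{T-1}\gamma_t .
\label{eq:weighted}
\end{equation}
Now insert $\gamma_t=\gamma_0/\sqrt t\ge\gamma_0/\sqrt T$. Since $\frac1t\le\frac2{t+1}\le2\log\frac{t+1}t$ and $\frac1{\sqrt t}\le2(\sqrt t-\sqrt{t-1})$,
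\[
\frac{\gamma_0}{\sqrt T}\sum_{t=1}^T\E\|\va_t\|^2\le2\Delta+2\beta V\gamma_0^2\log T+2D\gamma_0\sqrt T .
\]
Dividing by $\gamma_0\sqrt T$ proves Theorem~\ref{thm:mrwp}, and $\lambda=1$ gives Theorem~\ref{thm:rwp}.
\end{proof}

\section{Proof of Proposition~\ref{prop:conv} and Remark (3)}
\label{app:conv}

\begin{proof}
All examples use the two sample losses $\frac\beta2\|\vw\|^2\pm\vz^\top\vw$ with $\|\vz\|^2=M>0$, and uniform batches of size one. Thus $L(\vw)=\frac\beta2\|\vw\|^2$, and each batch error is $\pm\vz$.

\emph{Part 1).} Take $\beta=1$, $\gamma_0=0.99$, $\sigma=0$, $\vw_0=\mathbf 0$, $\lambda=\frac12$ and $T=2$. With a shared batch, $\vw_2=\pm\gamma_0\vz$. The left side of Eqn.~(\ref{eq:target}) is $\gamma_0^2M/2>0.49M$, and the right side is $\gamma_0M\log2/\sqrt2<0.486M$.

\emph{Part 2), $T\le2$.} Keep these parameters but take $\lambda=1$. Both $\E\|\va_1\|^2$ and $\E\|\va_2\|^2$ are at least $\gamma_0^2M>0.98M$. The right side of Eqn.~(\ref{eq:target}) is $0$ for $T=1$ and $\sqrt2\,\gamma_0M\log2<0.971M$ for $T=2$. By continuity, this failure and the one in Part~1) persist for small $\sigma>0$.

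\emph{Part 2), $T\ge3$.} The last weight in Eqn.~(\ref{eq:weighted}) may be any number in $(0,1/\beta]$, because the iterates involved do not depend on it. Apply that inequality to $\vw_0,\dots,\vw_T$ with last weight $\gamma_{T-1}$. Using $1+\sum_{t=1}^{T-1}t^{-1/2}\le2\sqrt{T-1}$, we get
\[
\gamma_{T-1}\sum_{t=1}^T\E\|\va_t\|^2\le2\Delta+\beta V\gamma_0^2(1+H_{T-1})+2D\gamma_0\sqrt{T-1}.
\]
After division by $T\gamma_{T-1}\ge\gamma_0\sqrt T$, it remains to check that $(1+H_{T-1})\sqrt{1-1/T}\le2\log T$. For $T=3$ the left side is below $2.05<2\log3$, and for $T=4$ it is below $2.46<2\log4$. For $T\ge5$ we even have $1+H_{T-1}\le2\log T$, by induction from $37/12<2\log5$ using $\frac1T\le2\log\frac{T+1}T$.

\emph{Remark (3).} Return to the conventions of Section~\ref{sec:prelim}, with $\gamma_t\equiv1/\beta$ and $\ve_t\sim\mathcal N(0,\sigma^2I)$. Then $\E\|\va_1\|^2=2\beta\Delta$, and $\va_{t+1}=-\lambda\beta\ve_t\pm\lambda\vz\pm(1-\lambda)\vz$ with independent signs. Hence $\E\|\va_{t+1}\|^2=D+V$, and both sides of Eqn.~(\ref{eq:weighted}) equal $2\Delta+(T-1)(D+V)/\beta$.
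\end{proof}

\end{document}
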